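# Sharp Limits on Tuning the Asymptotic Rate of the Generalized SOR-Like Method for Positive Definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much can be gained by tuning the relaxation parameters $\omega,\tau$ of the generalized SOR-like method for the linear complementarity problem with a real positive definite, possibly nonsymmetric, matrix. Cost means the asymptotic number of iterations per digit at nondegenerate solutions, and comparisons hold up to absolute additive constants. In the worst case over the right-hand side, the single pair $(\omega,\tau)\approx(0.652,1.348)$ costs at most $(1-2/(3\sqrt3))^{-1/2}\approx1.275$ times as much as the best pair, for every such matrix and every positive diagonal parameter matrix. No fixed pair has a smaller constant. In the same sense, the SOR-like method with parameter $\sqrt3-1$ costs at most twice as much as the best pair, and tuning its parameter cannot reduce this factor. Both constants remain sharp when the parameter matrix is optimized separately for each method. For a given right-hand side and parameter matrix, and $0<\omega,\tau<2$, the sharp bound on the gain over the best SOR-like method is $2\sqrt2$.

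## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $z$ with

$$w=Mz+q\ge0,\qquad z\ge0,\qquad z^Tw=0.\tag{1}$$

For its theory and applications, see [1]. Let $\Omega$ be a positive diagonal matrix. The substitution $z=|x|+x$, $w=\Omega(|x|-x)$ turns (1) into

$$(\Omega+M)x=(\Omega-M)|x|-q.\tag{2}$$

This equation underlies the modulus method [2] and its modified, extrapolated and matrix splitting versions [3–5]. Building on the SOR-like method of Ke and Ma [6] and the GSOR method of Bai, Parlett and Wang [7], Li and Wu [8] proposed the following scheme.

*The Generalized SOR-Like Iteration Method.* Choose $\omega,\tau>0$ and $x^{(0)},y^{(0)}\in\mathbb R^n$, and set

$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega(\Omega+M)^{-1}\big((\Omega-M)y^{(k)}-q\big),\\ y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|.\end{cases}\tag{3}$$

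The cases $\omega=\tau$, $\omega=1$ and $\omega=\tau=1$ are the SOR-like method, the fixed point iteration of Ke [9] and the modulus method. Li and Wu gave a sufficient condition for convergence and reported experiments in which (3) beats the SOR-like method. They did not determine how to choose the parameters or how large the gain can be.

Parameter selection has mostly been studied for the one-parameter cases, in the setting of the absolute value equation (AVE). Guo, Wu and Li [10] treated real spectra, and Chen et al. [11] minimized a norm bound. Liu et al. [12] minimized the spectral radius of a $2\times2$ majorant and obtained the value $1$ for both one-parameter methods. Minimizing an upper bound, however, does not show how far a choice is from the best one for the matrix at hand.

In this paper, we bound the cost of all parameter pairs from below on each positive definite matrix. We measure cost by the asymptotic convergence factor at nondegenerate solutions, and compare costs up to absolute additive constants. In the worst case over $q$, the optimum is found on the line $\omega+\tau=2$ (Theorem 1). One explicit point of this line is always within a factor $1.275\ldots$ of the optimum, and one explicit SOR-like method is within a factor $2$ (Theorem 2). Neither constant can be lowered, even by optimizing $\Omega$, and the choice $\omega=\tau=1$ admits no finite constant (Theorem 5). For a single $q$ and $0<\omega,\tau<2$, the gain over the best SOR-like method is at most $2\sqrt2$ (Theorem 3).

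Several tools are classical. The eigenvalue relation and the capturing ellipses come from the theory of SOR and second-degree methods [13–15], and (13) below is a form of the known optimum for one complex eigenvalue [13]. Yeyios [16] compared two-parameter and ordinary SOR for imaginary Jacobi spectra. On the line $\omega+\tau=2$, scheme (3) is a negative momentum method; see [17, 18] for the effect of such methods on rotational spectra. The optimality of averaging with weight $1/2$ for rotations is known from Douglas–Rachford splitting [19]. To our knowledge, the sharp comparisons and the construction that works for every $\Omega$ are new.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\operatorname{sp}$ denotes the spectrum. A real matrix $M$ is *positive definite* if $M+M^T$ is. A *signature matrix* is diagonal with diagonal entries $\pm1$. A solution of (1) is *nondegenerate* if $z+w>0$. For real $c$ and $U,V\ge0$, we write

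$$E(c;U,V)=\{c+Us+\mathrm iVt:\ s,t\in\mathbb R,\ s^2+t^2\le1\}.$$

Section 2 proves the bounds, and Section 3 carries them over to the AVE. Section 4 constructs the extremal examples, and Section 5 concludes.

## 2. Bounds for the Generalized SOR-Like Iteration Method

Let $M$ be positive definite and put $B=(\Omega+M)^{-1}(\Omega-M)$. With $\widetilde M=\Omega^{-1/2}M\Omega^{-1/2}$, we have $\Omega^{1/2}B\Omega^{-1/2}=(I-\widetilde M)(I+\widetilde M)^{-1}$. Since $\|(I-\widetilde M)z\|<\|(I+\widetilde M)z\|$ for $z\ne0$,

$$\delta:=\|\Omega^{1/2}B\Omega^{-1/2}\|<1.\tag{4}$$

Thus (2) has a unique solution $x^*$. Let

$$p=2-\omega-\tau,\qquad \alpha=\omega\tau,\qquad\beta=(1-\omega)(1-\tau),$$

so that $\alpha=1-p+\beta$ and $p^2\ge4\beta$. Eliminating $y^{(k)}$ from (3), we find that $e_k=x^{(k)}-x^*$ satisfies

$$e_{k+1}-pe_k+\beta e_{k-1}=\alpha B\big(|x^{(k)}|-|x^*|\big),\qquad k\ge1.\tag{5}$$

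The solution is nondegenerate exactly when $D=\operatorname{diag}(\operatorname{sign}x^*)$ is a signature matrix. This holds for all $q$ outside finitely many hyperplanes, and every signature matrix occurs for some $q$. Near such a solution the right side of (5) is $\alpha BDe_k$. The eigenvalues of the iteration matrix are therefore the roots of

$$\lambda^2-(p+\alpha\mu)\lambda+\beta=0,\qquad\mu\in\operatorname{sp}(BD).\tag{6}$$

Let $\rho(\omega,\tau;\mu)$ be the larger modulus of the two roots, and define

$$\rho_D(\omega,\tau)=\max_{\mu\in\operatorname{sp}(BD)}\rho(\omega,\tau;\mu),\qquad \rho(\omega,\tau)=\max_D\rho_D(\omega,\tau),\qquad \Sigma=\bigcup_D\operatorname{sp}(BD),$$

where $D$ ranges over the signature matrices. Then $\Sigma=-\Sigma$, and $|\mu|\le\delta<1$ on $\Sigma$.

To each factor $\rho$ we attach the *cost* $N=1/\ln(1/\rho)$, with $N=0$ if $\rho=0$ and $N=\infty$ if $\rho\ge1$. This is the asymptotic number of steps needed to divide the error by $\mathrm e$. Thus $N(\omega,\tau;\mu)$ belongs to one eigenvalue, $N_D(\omega,\tau)$ to one nondegenerate problem, and $N(\omega,\tau)$ to the worst nondegenerate $q$.

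We first record a routine global convergence result.

**Lemma 1.** *If $\omega,\tau>0$ and $\omega+\tau\le2$, then (3) converges to $(x^*,|x^*|)$ from all initial vectors.*

*Proof.* Write $1/(1-ps+\beta s^2)=\sum_jh_js^j$. Label $1-\omega$ and $1-\tau$ as $a_1,a_2$ with $1>a_1\ge|a_2|$. Then $h_j=\sum_{l=0}^ja_1^{j-l}a_2^l\ge0$ and $\alpha\sum_jh_j=1$. By (5),

$$e_k=g_k+\alpha\sum_{j=1}^{k-1}h_{k-1-j}B\big(|x^{(j)}|-|x^*|\big),$$

where $g_k$ solves the homogeneous recurrence and decays geometrically. Summing norms gives

$$(1-\delta)\sum_{k\le l}\|\Omega^{1/2}e_k\|\le\sum_{k\ge0}\|\Omega^{1/2}g_k\|$$

for all $l$. Hence $e_k\to0$, and $y^{(k)}\to|x^*|$ because $|1-\tau|<1$. ∎

For these pairs, $\rho_D$ is the actual asymptotic factor of the nonlinear iteration, maximized over initial vectors. Other pairs are credited with their local factor whether or not they converge globally.

**Lemma 2.** *Let $p,\beta$ be real, $\alpha=1-p+\beta>0$ and $r=\mathrm e^{-R}\in(0,1)$. Both roots of (6) have modulus at most $r$ if and only if $|\beta|\le r^2$ and $\mu\in E(c;U,V)$, where*

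$$c=-\frac p\alpha,\qquad U=\frac{r+\beta/r}{\alpha},\qquad V=\frac{r-\beta/r}{\alpha}.$$

*Moreover,*

$$c+U\cosh R+V\sinh R=1.\tag{7}$$

*Proof.* The case $\beta=0$ is immediate. Otherwise, the condition says that the larger root lies in the annulus $\sqrt{|\beta|}\le|\lambda|\le r$. The map $\lambda\mapsto\lambda+\beta/\lambda=p+\alpha\mu$ takes this annulus onto $E(0;r+\beta/r,r-\beta/r)$. Substitution gives (7). ∎

Two special cases will be used. For the pair $(1-\theta,1+\theta)$ with $0\le\theta\le r$, the ellipse is

$$F(r,\theta)=E(0;U_\theta,V_\theta),\qquad U_\theta=\frac{r-\theta^2/r}{1-\theta^2},\qquad V_\theta=\frac{r+\theta^2/r}{1-\theta^2}.$$

Here $U_\theta\le V_\theta$, and $U_\theta$ decreases from $r$ to $0$ as $\theta$ increases from $0$ to $r$.

For $\omega=\tau=\sigma$, the roots of (6) are the squares of the roots of $\zeta^2-\sigma\sqrt\mu\,\zeta+\sigma-1=0$. Hence

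$$\rho(1-\theta^2,1-\theta^2;\mu)=\rho(1-\theta,1+\theta;\sqrt\mu)^2.\tag{8}$$

By Lemma 2, if $\rho(\sigma,\sigma;\mu)\le \mathrm e^{-2T}<1$, then

$$\sqrt\mu\in E(0;U',V'),\qquad U'\cosh T+V'\sinh T=1,\tag{9}$$

where

$$U'=\frac{\mathrm e^{-T}-(1-\sigma)\mathrm e^{T}}{\sigma},\qquad V'=\frac{\mathrm e^{-T}+(1-\sigma)\mathrm e^{T}}{\sigma}.\tag{10}$$

**Lemma 3.** *Let $\omega,\tau>0$, $0<r<1$ and $|\beta|\le r^2$, and let $E$ be the ellipse of Lemma 2. There is $\theta\in[0,r]$ such that:*

*(i) if $p\ge0$, then $E\cap\{\operatorname{Re}\mu\ge0\}\subset F(r,\theta)$;*

*(ii) if $p<0$, then $E\cap(-E)\subset F(r,\theta)$, and one can take $\theta=0$ when $\beta\ge0$.*

*Proof.* (i) Here $c\le0$. We may assume that the right vertex $u=c+U$ is nonnegative, since otherwise the set is empty. The inequality $u\le r$ is equivalent to $\beta(1+r)\le pr$. This is clear for $\beta\le0$, and for $\beta>0$ it follows from $p\ge2\sqrt\beta$ and $r\ge\sqrt\beta$. So we can choose $\theta$ with $U_\theta=u$. Applying (7) to both ellipses gives

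$$(V_\theta-V)\sinh R=-c(\cosh R-1)\ge0.$$

Let $\mu=c+Us+\mathrm iVt$ with $s^2+t^2\le1$ and $\operatorname{Re}\mu\ge0$. Since $c\le cs$, we have $\operatorname{Re}\mu\le U_\theta|s|$. Also $|\operatorname{Im}\mu|\le V_\theta|t|$, so $\mu\in F(r,\theta)$.

(ii) Let $\pm\mu\in E$. If $\beta\le0$, take $\theta=\sqrt{-\beta}$. Then $\alpha>1-\theta^2$, so $U\le U_\theta$ and $V\le V_\theta$. Both $\mu-c$ and $\mu+c$ lie in $E(0;U,V)$, and so does their midpoint $\mu$.

If $\beta>0$, choose the sign of $\mu$ so that $p\operatorname{Re}\mu\ge0$. Then

$$4\beta+\alpha^2|\mu|^2\le|p+\alpha\mu|^2\le(r+\beta/r)^2.$$

Thus $\alpha|\mu|\le r-\beta/r$. Since $\alpha>1$, we get $|\mu|\le r$, that is, $\mu\in F(r,0)$. ∎

**Theorem 1.** *Let $M$ be positive definite and $\Omega$ positive diagonal. For all $\omega,\tau>0$ there is $\theta\in[0,1)$ with*

$$N(1-\theta,1+\theta)\le N(\omega,\tau).$$

*Proof.* Let $r=\rho(\omega,\tau)$. If $r\ge1$, there is nothing to prove. If $r=0$, then $p\pm\alpha\mu=0$ on $\Sigma$, so $\Sigma=\{0\}$ and $\theta=0$ works. Otherwise $\Sigma=-\Sigma\subset E$, and Lemma 3 gives $\Sigma\subset F(r,\theta)$. Now apply Lemma 2. ∎

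**Corollary 1.** *If $M$ is symmetric positive definite, then $\omega=\tau=1$ minimizes $N(\omega,\tau)$ for every positive diagonal $\Omega$.*

*Proof.* The matrix in (4) is symmetric, so $\delta\in\Sigma$ and $\rho(1,1)=\delta$. If $\rho(\omega,\tau)<r<1$, then $\Sigma\subset F(r,\theta)$ for some $\theta$, and so $\delta\le U_\theta\le r$. ∎

Thus any asymptotic gain on a symmetric problem, such as Example 1 of [8], depends on the particular $q$. To treat nonsymmetric matrices, define

$$\gamma=\frac2{3\sqrt3},\qquad K=\frac1{\sqrt{1-\gamma}}=1.2750\ldots,\qquad\theta_*=\sqrt{\frac{K-1}{K+1}}=0.3477\ldots,$$

$$(\omega_*,\tau_*)=(1-\theta_*,1+\theta_*),\qquad\sigma_*=\sqrt3-1,$$

and, for $\mu=\xi+\mathrm i\eta$,

$$Q(\mu)=1-|\mu|^2+\gamma\eta^2.\tag{11}$$

**Lemma 4.** *Let $0\le U\le V$, $R>0$ and $U\cosh R+V\sinh R\le1$. If $\mu\in E(0;U,V)$ and $|\mu|<1$, then*

$$\frac2{Q(\mu)}\le\frac1R+3\sqrt3.\tag{12}$$

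*Proof.* Write $\xi=Us$ and $\eta=Vt$ with $s^2+t^2\le1$. Hölder's inequality gives

$$(|\xi|\cosh R)^{2/3}+(|\eta|\sinh R)^{2/3}\le(U\cosh R+V\sinh R)^{2/3}(s^2+t^2)^{1/3}\le1.\tag{13}$$

This holds on the whole ellipse and does not use $U\le V$.

The point $(X,Y)=(\xi^2,\eta^2)$ lies in the triangle with vertices $(0,0)$, $(U^2,0)$, $(0,V^2)$, and in the half-plane $X+Y\le1$. Since $Q=1-X-(1-\gamma)Y$ is affine, it suffices to bound it from below at the extreme points of this intersection. Note that $U\le\mathrm e^{-R}$.

If $X=0$, then $Q\ge\gamma$, so $2/Q\le3\sqrt3$. At $(U^2,0)$, we have $2/Q\le2/(1-\mathrm e^{-2R})\le2+1/R$.

Any other extreme point has $X+Y=1$, $Y>0$ and $Q=\gamma Y$. Put $a=X^{1/3}$. By (13), $R^2Y\le(1-a)^3$. Since $Y=(1-a)(1+a+a^2)$ and $1+a+a^2\ge3a$,

$$\frac1R\ge\frac{(1+a+a^2)^{3/2}}Y\ge\frac{3\sqrt3\sqrt{1-Y}}Y\ge\frac{3\sqrt3}Y-3\sqrt3=\frac2Q-3\sqrt3.\qquad∎$$

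**Lemma 5.** *Let $\mu=\xi+\mathrm i\eta$ with $|\mu|<1$. For $0\le\theta<1$ and $v=(1-\theta^2)/(1+\theta^2)$,*

$$1-\rho(1-\theta,1+\theta;\mu)^2\ge v(1-\xi^2-v^2\eta^2).\tag{14}$$

*Furthermore,*

$$N(\omega_*,\tau_*;\mu)\le\frac{2K}{Q(\mu)},\qquad N(1,1-\gamma;\mu)\le\frac{2K^2}{Q(\mu)},\tag{15}$$

$$N(\sigma_*,\sigma_*;\mu)\le\min\left\{\frac4{Q(\mu)},\ \frac{3\sqrt3}{1-\xi}\right\}.\tag{16}$$

*Proof.* Put $\Phi=\xi^2+v^2\eta^2$ and $r=\sqrt{1-v(1-\Phi)}$. Then $\theta\le r<1$, and the case $r=0$ is trivial. For $r>0$, substitution gives

$$U_\theta=\frac{r^2+\Phi}{2r}\ge\sqrt\Phi,\qquad vV_\theta\ge U_\theta.$$

Hence $\mu\in E(0;\sqrt\Phi,\sqrt\Phi/v)\subset F(r,\theta)$, which proves (14).

We now use $N\le1/(1-\rho)$ and $N\le2/(1-\rho^2)$. For $\theta=\theta_*$ we have $v=1/K$, and the right side of (14) is $Q/K$. For $\omega=1$, the roots are $0$ and $1-\tau+\tau\mu$, so

$$1-\rho(1,\tau;\mu)^2=\tau(1-|\mu|^2)+\tau(1-\tau)|1-\mu|^2.\tag{17}$$

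At $\tau=1-\gamma$ this is at least $Q/K^2$. This proves (15).

Finally, $1-\theta^2=\sigma_*$ corresponds to $v=1/\sqrt3$. The squared real and imaginary parts of $\sqrt\mu$ are $(|\mu|\pm\xi)/2$. Thus (8) and (14) give

$$1-\rho(\sigma_*,\sigma_*;\mu)\ge\frac{2(1-|\mu|)+(1-\xi)}{3\sqrt3}\ge\frac{1-|\mu|^2}{2\sqrt3}+\frac{\eta^2}{6\sqrt3}\ge\frac Q4,$$

where we used $1-t\ge(1-t^2)/2$ for $t=|\mu|$ and $t=\xi$. Both bounds in (16) follow. ∎

We can now prove the main comparison.

**Theorem 2.** *Let $M$ be positive definite and $\Omega$ positive diagonal, and put $\Lambda=\max_{\mu\in\Sigma}2/Q(\mu)$. For all $\omega,\tau>0$,*

$$N(\omega,\tau)\ge\Lambda-3\sqrt3.\tag{18}$$

*Consequently,*

$$\begin{aligned}N(\omega_*,\tau_*)&\le K\big(N(\omega,\tau)+3\sqrt3\big),\\ N(1,1-\gamma)&\le K^2\big(N(\omega,\tau)+3\sqrt3\big),\\ N(\sigma_*,\sigma_*)&\le2\big(N(\omega,\tau)+3\sqrt3\big).\end{aligned}\tag{19}$$

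*The three methods on the left converge for every $q$ and all initial vectors.*

*Proof.* We may assume $\rho(\omega,\tau)<1$. Take $r=\mathrm e^{-R}$ strictly between $\rho(\omega,\tau)$ and $1$. By Lemma 3, $\Sigma\subset F(r,\theta)$ for some $\theta$. Lemma 4 gives $\Lambda\le1/R+3\sqrt3$, and letting $r\downarrow\rho(\omega,\tau)$ proves (18). By Lemma 5, the left sides of (19) are at most $K\Lambda$, $K^2\Lambda$ and $2\Lambda$. The last assertion is Lemma 1. ∎

Parameters tuned to one $q$ can do better, because $\operatorname{sp}(BD)$ need not be symmetric about the origin. The gain over the SOR-like method is still bounded.

**Theorem 3.** *Let $M$ be positive definite, $\Omega$ positive diagonal and $D$ a signature matrix.*

*(i) If $\omega,\tau>0$ and $\omega+\tau\le2$, then $N_D(\sigma_*,\sigma_*)\le2N_D(\omega,\tau)+6\sqrt3$.*

*(ii) If $0<\omega<2$ and $0<\tau<2$, then*

$$\inf_{0<\sigma<2}N_D(\sigma,\sigma)\le2\sqrt2\,N_D(\omega,\tau)+9\sqrt3.$$

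*Proof.* It suffices to take $\rho_D(\omega,\tau)<r=\mathrm e^{-R}<1$ and prove the bounds with $1/R$ in place of $N_D(\omega,\tau)$. Then $\operatorname{sp}(BD)\subset E=E(c;U,V)$ with $U,V>0$. Write $N_*=N_D(\sigma_*,\sigma_*)$.

(i) For eigenvalues with $\xi\ge0$, combine Lemma 3(i), Lemma 4 and the first bound in (16). For those with $\xi<0$, use the second bound.

(ii) By (i) we may assume $p<0$. Since $(2-\omega)(2-\tau)>0$, we have $0<c<1/2$. The right vertex $u=c+U$ is less than $1$ by (7), and (16) gives

$$(1-u)N_*\le3\sqrt3.\tag{20}$$

This settles the case $u\le2/3$. Assume $u>2/3$, so that $U>1/6$. With $t=u-\xi$, the ellipse $E$ is given by

$$\eta^2\le\frac{V^2}U\Big(2t-\frac{t^2}U\Big).\tag{21}$$

Hence an ellipse with a fixed right vertex grows when $U$ and $V^2/U$ increase. We also use the inequalities $\cosh(sR)-1\le s^2(\cosh R-1)$ and $\sinh(sR)\le s\sinh R$ for $0<s\le1$.

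*Case 1: $V^2\ge uU$.* Let $a=\sqrt{u/U}>1$. Then $u\le aV$, and $E\subset E(0;u,aV)$ by (21). Moreover,

$$u\cosh(R/a)+aV\sinh(R/a)\le u+U(\cosh R-1)+V\sinh R=1.$$

Lemma 4 and (16) give $N_*\le2a/R+6\sqrt3$. For $2/3<u<1$ we have $u^3\le2u-1<2U$, so $ua\le\sqrt2$. Hence $uN_*\le2\sqrt2/R+6\sqrt3$. Adding (20) proves the bound.

*Case 2: $V^2<uU$.* Put $U'=\sqrt u$ and $V'=V/\sqrt U<U'$. Define $T>0$ by $U'\cosh T+V'\sinh T=1$, and let $\sigma=2\mathrm e^{-T}/(U'+V')$. Then

$$1-\sigma=\mathrm e^{-2T}\frac{V'-U'}{V'+U'}.$$

Thus $|1-\sigma|<\mathrm e^{-2T}$ and (10) holds. The ellipse of Lemma 2 for $(\sigma,\sigma)$ and radius $\mathrm e^{-2T}$ has right vertex $U'^2=u$ and semiaxes

$$U''=\frac{U'^2+V'^2}2,\qquad V''=U'V'.$$

Since $U^2-V^2=4\beta/\alpha^2\le c^2$, we have $V^2/U\ge U-c$, which says that $U''\ge U$. Also $V''^2/U''\ge V'^2=V^2/U$. By (21) this ellipse contains $E$, so $N_D(\sigma,\sigma)\le1/(2T)$.

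For $T_0=\sqrt U R/2$, identity (7) gives

$$U'\cosh T_0+V'\sinh T_0\le\frac{1+u}2+\frac U4(\cosh R-1)+\frac V2\sinh R\le1.$$

Therefore $T\ge T_0$, and $N_D(\sigma,\sigma)\le1/(\sqrt UR)\le\sqrt6/R<2\sqrt2/R$. ∎

## 3. Generalized SOR-Like Method for AVE

For the equation $Ax-|x|=b$, the method of [8] replaces the first line of (3) by

$$x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b).$$

Call a solution nondegenerate if it has no zero component, and define $\Sigma$, $N_D$ and $N$ with $B=A^{-1}$.

**Theorem 4.** *If $A$ is real and nonsingular with $\|A^{-1}\|<1$, then the conclusions of Lemma 1 and Theorems 1–3 hold for the AVE.*

*Proof.* Their proofs use only (4) and (5), which hold with $\Omega=I$ and $B=A^{-1}$. ∎

The norm assumption cannot simply be dropped from the analogue of Theorem 3. Let $A^{-1}=\begin{pmatrix}0&2\\-2&0\end{pmatrix}$ and consider a positive solution, so that $D=I$ and $\mu=\pm2\mathrm i$. Since $\operatorname{Re}\sqrt\mu=1$, relation (9) shows that $N_I(\sigma,\sigma)=\infty$ for every $\sigma>0$. On the other hand, (6) gives $\rho_I(1/3,5/3)=2/3$.

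## 4. Extremal Examples

In this section, three examples show that the multiplicative constants in Theorems 2 and 3 are sharp.

We need the behavior of (6) near $\mu=1$. Fix $0<\omega,\tau<2$ and put

$$m=\frac{1-\beta}\alpha=\frac1\omega+\frac1\tau-1,\qquad\chi=\frac{m^2-1+c}{m^3},$$

where $c=-p/\alpha$ as before. At $\mu=1$ the roots are $1$ and $\beta$, so the dominant root is analytic nearby. Writing it as $\mathrm e^{-s}$, we obtain

$$\mu=1-m\sinh s+(1-c)(\cosh s-1),\qquad \ln\mu=-ms-\tfrac12m^3\chi s^2+O(s^3).$$

Inverting this series gives

$$\frac1{N(\omega,\tau;\mathrm e^{-\varepsilon+\mathrm i\phi})}=\max\Big\{0,\ \frac\varepsilon m+\frac{\chi\phi^2}2+O(\varepsilon^2+|\phi|^3)\Big\}.\tag{22}$$

**Example 1.** Let $M$ be the symmetric $2\times2$ matrix with eigenvectors $(1,1)^T$ and $(1,-1)^T$ and eigenvalues $t$ and $1/t$, where $t\downarrow0$. Put $\mu_0=(1-t)/(1+t)$ and $N_0=1/\ln(1/\mu_0)\to\infty$. For $\Omega=I$, we have $N(1,1)=N_0$.

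For any $\Omega$, the quotients $z^TMz/z^T\Omega z$ at the two eigenvectors have ratio $t^2$. Hence $\Omega^{-1}M$ has an eigenvalue outside $(t,1/t)$, and $\Sigma$ contains a real $\mu\in[\mu_0,1)$. By (22), each fixed pair with $\omega+\tau\le2$ satisfies

$$\inf_\Omega N(\omega,\tau)\ge(m-o(1))N_0.\tag{23}$$

If $\omega+\tau>2$, the polynomial (6) takes the value $2p<0$ at $\lambda=\mu=-1$. It therefore has a root below $-1$ for all real $\mu$ near $-1$. Since $\Sigma=-\Sigma$, we get $N(\omega,\tau)=\infty$ for every $\Omega$ once $t$ is small.

**Example 2.** We next construct matrices on which relaxation helps and no choice of $\Omega$ can replace it. The starting point is a signed cyclic shift, a familiar hard instance for fixed point methods (see, e.g., [20]). We damp its real modes and use the sign pattern to compensate for $\Omega$.

Let $L\ge10$ and $n=3L$. Let $P$ be the $3\times3$ cyclic permutation matrix, and set

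$$f=\frac{(1,1,1)^T}{\sqrt3},\qquad h=\frac9L,\qquad W=-P(I-hff^T),\qquad\kappa=1-L^{-3},\qquad\psi=\frac\pi{3L}.$$

For blocks $x_j\in\mathbb R^3$, define

$$C(x_1,\dots,x_L)=\kappa\,(Wx_L,x_1,\dots,x_{L-1}),\qquad M_L=(I-C)(I+C)^{-1}.$$

Then $\|C\|<1$. For $z=(I+C)x\neq0$, we have $z^TM_Lz=\|x\|^2-\|Cx\|^2>0$, so $M_L$ is positive definite. For $\Omega=I$ we have $B=C$.

**Lemma 6.** *As $L\to\infty$, the matrices $M_L$ have the following properties.*

*(i) For $\Omega=I$, every $\mu\in\Sigma$ satisfies $1-(\operatorname{Re}\mu)^2\ge(1-o(1))\psi^2$.*

*(ii) For every positive diagonal $\Omega$, the set $\Sigma$ contains a point $\mathrm e^{-\varepsilon+\mathrm i\phi}$ with $\varepsilon=o(\psi^2)$ and $|\phi|\le(1+o(1))\psi$, uniformly in $\Omega$.*

*Proof.* Denote the diagonal entries of $\Omega$ and $D$ by $g_{ij}$ and $d_{ij}$, where $j$ is the block and $i\in\{1,2,3\}$ is the position in it. Put $t_{ij}=g_{ij}^{d_{ij}}$, and write $\mu=(1-s)/(1+s)$ with $\operatorname{Re}s>0$.

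The equation $BDy=\mu y$ is equivalent to $M_L(D+\mu I)y=\Omega(D-\mu I)y$. Substituting $(D+\mu I)y=(I+C)x$ turns it into

$$Cx=\operatorname{diag}\Big(d_{ij}\frac{1-t_{ij}s}{1+t_{ij}s}\Big)x.$$

Eliminating $x_1,\dots,x_{L-1}$ shows that $\mu\in\operatorname{sp}(BD)$ if and only if

$$H(s):=\det\big(Z(s)-\kappa^LW\big)=0,\tag{24}$$

where

$$Z=\operatorname{diag}(Z_1,Z_2,Z_3),\qquad Z_i(s)=\prod_{j=1}^Ld_{ij}\frac{1-t_{ij}s}{1+t_{ij}s}.$$

Since $\det(Z+P)=1+Z_1Z_2Z_3$, for bounded $Z$ we have

$$H=1+Z_1Z_2Z_3+O(1/L).\tag{25}$$

(i) For $\Omega=I$, we have $Z=\mu^LD'$ with a $3\times3$ signature matrix $D'$. Thus $(\mu/\kappa)^L$ is an eigenvalue of $-D'P(I-hff^T)$. The orthogonal matrix $-D'P$ has simple eigenvalues $\lambda_0$, namely the cube roots of $1$ or those of $-1$. If $u$ is a corresponding unit eigenvector, first-order perturbation gives

$$(\mu/\kappa)^L=\lambda_0\big(1-h|f^Tu|^2+O(h^2)\big).$$

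The error term is uniform because there are only eight matrices $D'$.

If $\lambda_0=\pm1$, we can take $u$ with entries $\pm1/\sqrt3$, so $|f^Tu|\ge1/3$. Then $1-|\mu|^2\ge(2-o(1))/L^2$, which exceeds $\psi^2$ for large $L$. Otherwise $L\arg\mu$ has distance at least $\pi/3-o(1)$ from $\pi\mathbb Z$. Then $\arg\mu$ has distance at least $(1-o(1))\psi$ from $\pi\mathbb Z$. This proves (i).

(ii) It suffices to treat an arbitrary sequence of matrices $\Omega$, one for each $L$. Put $\bar g_{ij}=\max\{g_{ij},1/g_{ij}\}$ and $G=\sum_{i,j}\bar g_{ij}$. By choosing $d_{ij}$, we can make $t_{ij}$ equal to either $\bar g_{ij}$ or $1/\bar g_{ij}$. We split the sequence into two cases.

*Case 1: $G\ge L^{5/4}$.* Choose $t_{ij}=\bar g_{ij}$ throughout. If necessary, reverse one sign with the smallest $\bar g_{ij}$ so that $\prod_{i,j}d_{ij}=-1$. Then $S=\sum_{i,j} t_{ij}\ge G/2$.

For real $s\ge0$ we have $|Z_i|\le1$, so the error in (25) is at most $c_1/L$ for an absolute constant $c_1>0$. Since $\|\kappa^LW\|<1$,

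$$H(0)=\det Z(0)\,\det\big(I-\kappa^LZ(0)W\big)<0.$$

Let $s_1=c_1/(LS)$. The inequality $0\le(1-x)/(1+x)\le\mathrm e^{-2x}$ on $[0,1]$ gives, for large $L$,

$$H(s_1)\ge1-\mathrm e^{-2c_1/L}-c_1/L>0.$$

So $H$ has a positive zero $s=O(L^{-9/4})$. The corresponding $\mu$ has $\phi=0$ and $\varepsilon=o(\psi^2)$.

*Case 2: $G<L^{5/4}$.* Call an index *moderate* if $\bar g_{ij}\le\sqrt L$. All but at most $L^{3/4}$ indices are moderate.

Fix $i$ and start with $t_{ij}=1/\bar g_{ij}$ for all $j$, so that $\sum_jt_{ij}\le L$. Reverse the signs at the moderate indices one at a time. Each reversal changes the sum by at most $\sqrt L$, and after all of them the sum would be at least $L-L^{3/4}$. Stop as soon as the sum is at least this value. If necessary, reverse one more moderate sign to make $\prod_jd_{ij}=1$. Doing this for each $i$, we obtain

$$\prod_jd_{ij}=1,\qquad\sum_jt_{ij}=L+O(L^{3/4}),\qquad t_{ij}\le\sqrt L.\tag{26}$$

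Put $s=\zeta/(2L)$ with $|\zeta|\le2$. Then

$$\ln\frac{1-t_{ij}s}{1+t_{ij}s}=-2t_{ij}s\,(1+O(1/L)),$$

so $Z_i\to\mathrm e^{-\zeta}$ uniformly. By (25), $H\to1+\mathrm e^{-3\zeta}$ uniformly. Hurwitz's theorem gives zeros $s=s_L$ of $H$ with $2Ls_L\to\mathrm i\pi/3$.

It remains to estimate $\operatorname{Re}s$. Choose unit vectors $u_L\in\mathbb C^3$ with $Zu_L=\kappa^LWu_L$. Every limit point $u$ satisfies $Pu=-\mathrm e^{-\mathrm i\pi/3}u$. Since $f^TP=f^T$, this implies $f^Tu=0$. Therefore $f^Tu_L\to0$, and

$$0<1-\|Zu_L\|^2=1-\kappa^{2L}\big(1-h(2-h)|f^Tu_L|^2\big)=o(1/L).\tag{27}$$

If $\operatorname{Re}s\le0$, then all $|Z_i|\ge1$, contrary to (27). So $\operatorname{Re}s>0$, and (26) gives, for large $L$,

$$|Z_i|^2=\prod_j\Big(1-\frac{4t_{ij}\operatorname{Re}s}{|1+t_{ij}s|^2}\Big)\le\mathrm e^{-2L\operatorname{Re}s}.$$

Comparing with (27), we get $\operatorname{Re}s=o(L^{-2})$. Hence $\mu=(1-s)/(1+s)\in\Sigma$ has $1-|\mu|^2=o(\psi^2)$ and $\arg\mu=-(1+o(1))\psi$. ∎

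Lemma 6 yields the exact limits in Table 1.

**Table 1.** Limit of $\psi^2\inf N$ for $M_L$ as $L\to\infty$. The infimum is over all positive diagonal $\Omega$ and the listed parameters.

| Parameters | all $(\omega,\tau)$ | $(\omega_*,\tau_*)$ | all $(1,\tau)$ | all $(\sigma,\sigma)$ | $(1,1)$ |
|---|---|---|---|---|---|
| Limit | $3\sqrt3$ | $3\sqrt3\,K$ | $8$ | $6\sqrt3$ | $\infty$ |

For the upper bounds, take $\Omega=I$ and use Lemma 6(i). With $v=1/\sqrt3$, the right side of (14) is at least $\gamma(1-\xi^2)$. This gives the first entry, and (19) then gives the second and fourth. For the third, note that $1-\rho(1,\tfrac12;\mu)^2\ge(1-\xi)/2\ge(1-\xi^2)/4$.

For the lower bounds, take $\mu$ from Lemma 6(ii). Since $Q(\mu)\le(\gamma+o(1))\psi^2$, the first entry follows from (18). By (22), each fixed pair with $0<\omega,\tau<2$ satisfies

$$\frac1{\inf_\Omega N(\omega,\tau)}\le\big(\max\{\chi,0\}+o(1)\big)\frac{\psi^2}2.\tag{28}$$

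The values $\chi=\gamma/K$ and $\chi=0$ give the second and fifth entries.

For $(1,\tau)$ with $\tau>1$ and $(\sigma,\sigma)$ with $\sigma>1$, Lemma 3(ii) gives $\rho\ge|\mu|$, so $\psi^2N\to\infty$ uniformly. For $\tau\le1$, the right side of (17) is at most $(\tfrac14+o(1))\psi^2$, which gives the third entry. For $\sigma\le1$, we have $U'\le V'$ in (9), so Lemma 4 applies to the principal root $\sqrt\mu$. It gives

$$N(\sigma,\sigma)\ge\frac1{Q(\sqrt\mu)}-\frac{3\sqrt3}2\ge\frac{6\sqrt3-o(1)}{\psi^2},$$

which is the fourth entry.

**Example 3.** Let $C$ be $\mathrm e^{-\psi^3}$ times the plane rotation through $\psi$, where $\psi\downarrow0$. Take $M=(I-C)(I+C)^{-1}$, $\Omega=I$ and $q=-M(1,1)^T$. Then $M$ is positive definite, $D=I$ and $\operatorname{sp}(BD)=\{\mathrm e^{-\psi^3\pm\mathrm i\psi}\}$.

If $\rho_I(\sigma,\sigma)=\mathrm e^{-2T}<1$, then (9) and (13) give

$$\big(T|\operatorname{Im}\sqrt\mu|\big)^{2/3}\le1-(\operatorname{Re}\sqrt\mu)^{2/3}=(1+o(1))\frac{\psi^2}{12}.$$

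Therefore

$$\inf_{\sigma>0}N_I(\sigma,\sigma)\ge(6\sqrt3-o(1))\psi^{-2}.$$

By (22), a fixed pair in $(0,2)^2$ with $\chi>0$ has $N_I\sim2/(\chi\psi^2)$. Its gain over the best SOR-like method is thus at least $3\sqrt3\chi-o(1)$. On the line $\omega+\tau=2$, the choice $m=\sqrt3$ gives $3\sqrt3\chi=2$. For $\omega=2/(1+\sqrt6)$ and $\tau\uparrow2$, we have $m\to\sqrt{3/2}$ and $c\to1/2$, so $3\sqrt3\chi\to2\sqrt2$.

We collect the consequences. For a positive definite $M$, let $N_{\rm opt}$ be the infimum of $N(\omega,\tau)$ over all $\omega,\tau>0$ and all positive diagonal $\Omega$.

**Theorem 5.** *(i) Suppose that a fixed pair $\omega,\tau>0$ and finite constants $K',K''$ satisfy*

$$\inf_\Omega N(\omega,\tau)\le K'N_{\rm opt}+K''$$

*for all positive definite matrices of all orders. Then $K'\ge K$, and equality requires $\{\omega,\tau\}=\{\omega_*,\tau_*\}$. If $\omega=1$, then $K'\ge K^2$. No such constants exist if $\omega=\tau=1$ or $\omega+\tau>2$.*

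*(ii) For the matrices $M_L$, we have $N_{\rm opt}\to\infty$ and $\inf_{\Omega,\sigma}N(\sigma,\sigma)/N_{\rm opt}\to2$.*

*(iii) The factors $2$ and $2\sqrt2$ in Theorem 3 cannot be lowered, whatever the additive constants, even for $n=2$ and $\Omega=I$.*

*Proof.* (i) Example 1 forces $\omega+\tau\le2$, so that $c\le0$, and it gives $K'\ge m$. Table 1 and (28) force $\chi>0$ and $K'\ge\gamma/\chi$. In particular $m>1$, which excludes $(1,1)$, and

$$K'\ge\max\Big\{m,\ \frac{\gamma m^3}{m^2-1+c}\Big\}\ge\max\Big\{m,\ \frac{\gamma m^3}{m^2-1}\Big\}.$$

The function $\gamma m^3/(m^2-1)$ decreases strictly on $(1,\sqrt3]$ and equals $K$ at $m=K$. Hence $K'\ge K$. Equality requires $m=K$ and $c=0$, which determine $\{\omega,\tau\}$.

If $\omega=1$, then $m=1/\tau$ and $\chi=\tau(1-\tau)$. For $\tau\le1-\gamma$ we have $m\ge K^2$. For $1-\gamma<\tau<1$ we have $\chi<\gamma(1-\gamma)$, so $\gamma/\chi>K^2$.

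Part (ii) follows from Table 1, and part (iii) from Example 3. ∎

In all three examples, the upper bounds are attained at $\Omega=I$, where $B$ is invertible and $\|B\|<1$. Taking $A=B^{-1}$ shows that the multiplicative constants in Theorem 4 are also sharp.

## 5. Conclusion

In this paper, we have found sharp limits on what the relaxation parameters of the generalized SOR-like method can achieve for positive definite LCPs. In the worst case over $q$, tuning them saves less than 22% of the asymptotic cost of the fixed, globally convergent pair $(\omega_*,\tau_*)$, apart from an additive constant. The gain over the best SOR-like method is at most $2$ in that sense, and at most $2\sqrt2$ for a single $q$ when $0<\omega,\tau<2$. These comparisons concern stationary parameters and asymptotic factors at nondegenerate solutions. They do not bound the steps taken before the sign pattern settles, and we do not claim that the additive constants are optimal.
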